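# Limits of Semi-Analytic Resampling in Lasso with Weakly Correlated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Obuchi and Kabashima replaced the repeated fitting in bootstrapped Lasso by message passing, and posed the problem of keeping its low cost when the covariates are correlated. A tight lower bound for this problem is proved in a query model. The setting is a Gaussian linear model with $N$ covariates, proportionally many data points, and a non-random penalty. The number of distinct points in a resample exceeds $N$ by a constant factor, and the signal has positive fractions of zero entries and of sufficiently large entries. Cost is counted in passes of $N$ adaptive queries, each returning an exact linear measurement or an arbitrary bit of one of two column blocks of the design. For $k\le N/\mathrm{polylog}\,N$, the minimax mean squared error of the selection probabilities after $k$ passes is shown to be of order $1/k$. The lower bound holds even when the unknown covariance is within an arbitrarily small constant of the identity and all correlations are $O(\sqrt{\log N/N})$. The upper bound is attained by multilevel Monte Carlo resampling, which is therefore minimax optimal in this setting up to a constant factor.

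**Keywords:** bootstrap method, Lasso, message passing algorithm, cavity method, query complexity

## 1. Introduction

When a regression model has many candidate variables, the set chosen by Lasso (Tibshirani, 1996) can change considerably under a small change of the data. Resampling makes use of this instability: Lasso is refitted on resampled datasets, and each variable is scored by its probability of being selected. Bolasso (Bach, 2008) and stability selection (Meinshausen and Bühlmann, 2010) are built on these probabilities. They are normally estimated by Monte Carlo, whose mean squared error decreases only in inverse proportion to the number of fits.

Following Malzahn and Opper (2003), Obuchi and Kabashima (2019) took the resampling average by the replica method and obtained a message passing algorithm, AMPR. One iteration consists of a few matrix-vector products. For i.i.d. Gaussian covariates, their state evolution and experiments indicate that a few iterations give very accurate probabilities. For correlated covariates, they suggested judging the reliability of AMPR from the pairwise overlaps of the columns. They left open whether correlations can be taken into account at a similarly low cost. Takahashi and Kabashima (2019, 2020) later obtained accurate results on correlated data, but their algorithms invert dense matrices in every iteration, at cubic cost.

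The aim of this study is to determine how much a cheap algorithm can achieve. We consider Gaussian designs of unknown covariance in the proportional regime, with a non-random penalty and overdetermined resamples. The signal is assumed to have positive fractions of zero and of large entries. The algorithms may use exact matrix-vector products together with arbitrary finite-precision messages from two blocks of columns. We prove that the best worst-case mean squared error after $k$ passes is of order $1/k$, for all $k$ up to $N/\mathrm{polylog}\,N$ (Theorem 6). Thus the Monte Carlo rate cannot be improved until almost enough queries have been made to read the whole matrix. The hard designs are nearly isotropic, and their pairwise overlaps are of the same order as those of an i.i.d. design.

Earlier high-dimensional analyses describe the statistical behavior of resampled estimators (El Karoui and Purdom, 2018; Clarté et al., 2024) and of Lasso with correlated covariates (Celentano et al., 2023). The closest lower bounds concern other tasks. Amsel et al. (2024) showed that random probing is optimal for estimating the diagonal of a matrix from matrix-vector products. Hadar et al. (2019) showed that two parties exchanging $k$ bits estimate a correlation with squared error of order $1/k$, and Rahmani et al. (2025) treated covariance matrices. Chen and Zhang (2026) determined the communication cost of sparse Lasso estimation and debiasing with distributed features. To our knowledge, no lower bound of this kind was known for resampling averages of Lasso.

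The mechanism is that the resampling variance of a null variable depends on its multiple correlation with the other covariates, which can remain positive while all pairwise overlaps vanish. This dependence alone does not imply hardness. The law of a single Lasso fit also depends on that correlation, yet the fit can be computed at a geometric rate. Three further steps are needed. We prove a Gaussian formula for the selection probabilities of such variables on a given dataset, with error $N^{-1/2}$ up to logarithms. We bound the information that exact measurements and bits carry about many correlations at once. Finally, we eliminate an unknown mean field from the formula by using the Monte Carlo upper bound inside the lower bound.

Section 2 formulates the problem. The upper bound is derived in Section 3 and the lower bound in Section 4. Section 5 applies the result to Bolasso and AMPR, and Section 6 discusses its limitations.

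## 2. Formulation for the cost of resampling

The data are generated as $y=X\beta_0+\xi$. The design $X$ has $M=\lfloor\alpha N\rfloor$ i.i.d. rows $x_\mu\sim\mathcal N(0,\Sigma/N)$, and its columns are denoted by $X_i$. The noise $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Throughout, $\|\beta_0\|^2\le RN$ and the spectrum of $\Sigma$ lies in $[1/2,3/2]$.

A resample is specified by i.i.d. non-negative integer weights $c_\mu$, independent of the data. Writing $p=\mathbb P(c_\mu\ge1)$, we assume
$$
\mathbb E e^{3c_\mu}<\infty,\qquad p<1,\qquad \alpha p>1. \tag{1}
$$
Both the Poisson weights used in AMPR and Bernoulli subsampling are allowed. Put $\|z\|_c^2=\sum_\mu c_\mu z_\mu^2$. For fixed $\lambda>0$, the estimator $\hat\beta(c)$ minimizes
$$
\mathcal H(\beta)=\tfrac12\|y-X\beta\|_c^2+\lambda\|\beta\|_1 . \tag{2}
$$
The minimizer of least Euclidean norm is taken if there are several. The average over $c$ at fixed data is denoted by $[\cdots]_c$. The quantities to be computed are
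$$
\Pi_i^\pm=\big[\mathbf 1\{\pm\hat\beta_i(c)>0\}\big]_c,\qquad \Pi_i=\Pi_i^++\Pi_i^- .
$$

Below, $N$ is sufficiently large, and $C$ denotes constants that depend only on the fixed parameters. The notation $\tilde O$ hides such a constant and an absolute power of $\log N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. The entrywise product is written $\circ$.

### 2.1 General model of message passing

The columns of $X$ are divided into two blocks. An algorithm receives $y$ and may use randomness and unlimited computation. It learns about $X$ through adaptive queries. Each query addresses one block $X'$ and returns either

- the exact real value of a chosen linear functional of $X'$, or
- the value of a chosen measurable function of $X'$ with range $\{0,1\}$.

A *$k$-pass algorithm* makes at most $kN$ queries. However the columns are divided, an exact product $Xv$ costs $2M$ queries and $X^\top u$ costs $N$. The bit queries accommodate nonlinear operations at finite precision, such as the products with $X\circ X$ in AMPR.

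For $0<\delta\le1/2$, let $\mathcal S_\delta$ be the set of covariance matrices with unit diagonal such that
$$
\|\Sigma-I\|\le\delta,\qquad \max_{i\ne j}|\Sigma_{ij}|\le\delta\sqrt{\log N/N}.
$$
Our goal is to evaluate
$$
\mathcal E_k(\delta)=\inf_{k\text{-pass algorithms}}\ \sup_{\Sigma\in\mathcal S_\delta}\ \frac1N\,\mathbb E\|\hat\Pi-\Pi\|^2 . \tag{3}
$$

### 2.2 Cavity estimates for Lasso

Let $r=y-X\hat\beta$ and $\psi=c\circ r$. The optimality condition is $X^\top\psi\in\lambda\,\partial\|\hat\beta\|_1$. Comparison with $\beta=0$ shows that every moment of $\|\hat\beta\|$ and $\|\psi\|$ is bounded by a power of $N$. The complement of a w.o.p. event therefore contributes negligibly to the expectations below, and it will be dropped without comment.

Let $J=\{\mu:c_\mu\ge1\}$, and let $X^J$ consist of these rows. We call $(X,c)$ *regular* if
$$
\|X\|\le C,\qquad \sigma_{\min}(X^J)\ge1/C,\qquad \max_\mu c_\mu\le\log^2N .
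$$
For $m\ge N$, the singular values of an $m\times N$ standard Gaussian matrix are within $\sqrt N+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence (1) gives regularity w.o.p. Also $\|\xi\|_c^2\le CN$ w.o.p., since it is a sum of i.i.d. variables with all moments finite.

If $\beta'$ minimizes $\mathcal H(\beta)-z^\top\beta$, monotonicity of the subdifferential gives
$$
\|X(\beta'-\hat\beta)\|_c^2\le z^\top(\beta'-\hat\beta). \tag{4}
$$
Next, $\mathcal H(\hat\beta)\le\mathcal H(\beta_0)$ gives $\|r\|_c^2\le\|\xi\|_c^2+2\lambda\sqrt N\|\hat\beta-\beta_0\|$. Regularity gives $\|\hat\beta-\beta_0\|\le C(\|r\|_c+\|\xi\|_c)$. Together these yield
$$
\|\hat\beta-\beta_0\|\le C\sqrt N\quad\text{w.o.p.} \tag{5}
$$

*Removing a row.* Let $r_\mu^{\backslash\mu}$ be the residual at row $\mu$ of the fit without that row. The full estimator minimizes the reduced objective minus $\psi_\mu x_\mu^\top\beta$. Thus (4) implies $c_\mu r_\mu(r_\mu^{\backslash\mu}-r_\mu)\ge0$, and the two residuals coincide if $c_\mu=0$. The variable $r_\mu^{\backslash\mu}$ is independent of $c_\mu$ and is centered Gaussian given the other rows. Applying (5) to the reduced system, we obtain
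$$
|r_\mu|\le|r_\mu^{\backslash\mu}|,\qquad \mathbb E(r_\mu^{\backslash\mu})^2\le C,\qquad \mathbb E\psi_\mu^2\le C,\qquad |\psi_\mu|\le\log^3N\ \text{ w.o.p.} \tag{6}
$$

*Removing a column.* Let $\psi^{\backslash i}$ be the weighted residual of the fit with $\beta_i=0$, and define the cavity field $h_i=X_i^\top\psi^{\backslash i}$. Let $e(t)$ be the minimum of $\mathcal H-\lambda|\beta_i|$ subject to $\beta_i=t$. This function is convex, while $e(t)-\frac12\|X_i\|_c^2t^2$ is a minimum of affine functions and hence concave. It follows that $e'$ exists and is $\|X_i\|_c^2$-Lipschitz, with $e'(0)=-h_i$. Under regularity, $\hat\beta_i$ is the unique minimizer of $e(t)+\lambda|t|$, so
$$
\pm\hat\beta_i>0\iff\pm h_i>\lambda,\qquad |h_i|\le\lambda+\|X_i\|_c^2|\hat\beta_i| . \tag{7}
$$

These estimates remain valid when a bounded number of rows or columns is absent from the model. They also hold, uniformly in the integer $\ell\ge1$, for the truncated weights $c\wedge\ell$. For sufficiently large $N$, their constants do not depend on $\beta_0$ or $R$.

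## 3. Handling the numerical resampling

We first show that direct resampling attains error $O(1/k)$ with no logarithmic loss. The construction is an instance of multilevel Monte Carlo (Giles, 2008). Fourth moments are bounded because the lower bound will need them.

At level $\ell$, run $\lceil C\ell^2\rceil$ proximal gradient steps from zero on the problem with weights $c\wedge\ell$, using step size $1/(C\ell)$. Call the result $\beta^{(\ell)}$. Under regularity, the quadratic part has spectrum in $[1/C,C\ell]$, so each step contracts by a factor $1-1/(C^2\ell)$. With suitable constants,
$$
\|\beta^{(\ell)}-\hat\beta(c\wedge\ell)\|\le e^{-\ell}\|\hat\beta(c\wedge\ell)\|.
$$
To control the truncation, let $r$ be the residual of $\hat\beta(c\wedge\ell)$. Applying (4) with $z=-X^\top((c-c\wedge\ell)\circ r)$ and the Cauchy–Schwarz inequality gives
$$
\|X(\hat\beta(c\wedge\ell)-\hat\beta(c))\|_c^2\le\sum_\mu c_\mu\mathbf 1\{c_\mu>\ell\}\,r_\mu^2 .
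$$
By (1) and (6), the right-hand side has mean at most $CNe^{-2\ell}$. Therefore
$$
\mathbb E\big[\|\beta^{(\ell)}-\hat\beta(c)\|^2;\ \text{regular}\big]\le CNe^{-2\ell}. \tag{8}
$$

It must also be shown that few coefficients are small but non-zero. Given a regular $(X,c)$, the vector $z=X^\top(c\circ y)$ is Gaussian with covariance at least $I/C$. The field $h_i$ equals $z_i$ minus a function of the other coordinates of $z$, so its conditional density is bounded by $C$. By (7) and $\mathbb E\|X_i\|_c^2\le C$,
$$
\mathbb P(0<|\hat\beta_i|\le2u,\ \text{regular})\le Cu. \tag{9}
$$

Put $u=e^{-2\ell/3}$, $Y_i^\ell=\mathbf 1\{\beta_i^{(\ell)}>u\}$, and $Y_i=\mathbf 1\{\hat\beta_i>0\}$. These indicators differ only if $|\beta_i^{(\ell)}-\hat\beta_i|\ge u$ or $0<\hat\beta_i\le2u$. For a random vector $V$, write $\|V\|_*=(N^{-1}\sum_i\mathbb EV_i^4)^{1/4}$. Then (8), (9), and Markov's inequality give
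$$
\|Y^\ell-Y\|_*\le Ce^{-\ell/6}\qquad(\ell\le3\log N+1).
$$

Choose $2\le N_{\rm res}\le N$, and set $Y^0=0$. For each $1\le\ell\le\lceil3\log N_{\rm res}\rceil$, average $Y^\ell(c)-Y^{\ell-1}(c)$ over $N_\ell=\lceil N_{\rm res}e^{-\ell/6}\rceil$ fresh resamples. Let $\hat\Pi^+$ be the sum of these averages. An average of $m$ i.i.d. variables has fourth central moment at most $C/m^2$ times their fourth moment. Using this given the data, and Jensen's inequality for the bias at the last level, we find
$$
\|\hat\Pi^+-\Pi^+\|_*\le C\sum_\ell e^{-\ell/6}N_\ell^{-1/2}+CN_{\rm res}^{-1/2}\le CN_{\rm res}^{-1/2}.
$$
The number of matrix-vector products is at most $C\sum_\ell\ell^2N_\ell\le CN_{\rm res}$. The same construction estimates $\Pi^-$. Take $N_{\rm res}=\lfloor k/C\rfloor$, and output zero if this is less than 2. We have proved the following.

**Theorem 1.** *Under the assumptions of Section 2, for $1\le k\le N$ there is a $k$-pass algorithm such that*
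$$
\frac1N\sum_i\mathbb E(\hat\Pi_i^\pm-\Pi_i^\pm)^4\le\frac C{k^2}.
$$
*It accesses $X$ only through products with $X$ and $X^\top$, and it needs neither $\Sigma$ nor $\beta_0$. In particular, $\mathcal E_k(\delta)\le C/k$.*

## 4. Handling the correlated system

Fix $\kappa>0$ and put $n=\lfloor\kappa N\rfloor$. We assume that there are disjoint index sets $T$ and $U$ with
$$
|T|=n,\quad |U|=2n,\qquad \beta_{0i}=0\ \ (i\in T),\qquad |\beta_{0j}|\ge b_*\ \ (j\in U). \tag{10}
$$
The constant $b_*$ is determined in Section 4.2. The two blocks in the query model are $T$ and its complement.

Let $\Gamma=(\gamma_i)_{i\in T}$ be a uniformly random $2n\times n$ matrix with orthonormal columns. Let $\theta\in[\vartheta/2,\vartheta]^T$, where $\vartheta\le\delta\sqrt\kappa/4$ is a sufficiently small positive constant. The columns outside $T$ and auxiliary vectors $G_i$ are drawn independently from $\mathcal N(0,I/N)$, and
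$$
X_i=\theta_iX_U\gamma_i+\sqrt{1-\theta_i^2}\,G_i\qquad(i\in T). \tag{11}
$$
We write $\mathbb P_\theta$ for the joint law of $\Gamma$, the data, and the algorithm's random seed.

Given $\Gamma$, the rows are i.i.d. Gaussian. The only non-zero blocks of $\Sigma-I$ are $\Sigma_{UT}=\Gamma\operatorname{diag}(\theta)$ and its transpose, so $\|\Sigma-I\|\le\vartheta$. The spherical tail bound $\mathbb P(|\Gamma_{ji}|>t)\le2e^{-nt^2}$, with $t=4\sqrt{\log N/(\kappa N)}$, shows that
$$
\mathbb P_\theta(\Sigma\notin\mathcal S_\delta)=O(N^{-6}). \tag{12}
$$

### 4.1 Self-averaging of the overlaps between replicas

Consider any model of Section 2 with fixed covariance. Let $c'$ be either $c$ or an independent copy, put $\psi'=\psi(c')$, and let $\Omega$ be a deterministic matrix with $\|\Omega\|\le1$. We bound the variances of
$$
\psi^\top\psi'\qquad\text{and}\qquad(X^\top\psi)^\top\Omega\,(X^\top\psi'). \tag{13}
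$$
The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_\mu\mathbb E(F-F_\mu)^2$ for a function $F$ of independent variables, whenever $F_\mu$ does not depend on the $\mu$-th variable (Boucheron et al., 2013, Theorem 3.1). We apply it to the variables $(x_\mu,\xi_\mu,c_\mu,c'_\mu)$ and show that deleting one row changes each overlap by $\tilde O(1)$ in $L^2$.

Write $x$ for the deleted row. For this argument, $X,\xi,c,c'$ refer to the remaining rows, and we condition on regular $(X,c)$ and $(X,c')$. Let $f(\xi)$ and $\phi(\xi)$ be the reduced estimator and its weighted residual for the weights $c$, and let $\phi'(\xi)$ be the weighted residual for $c'$. By (4), these are $\tilde O(1)$-Lipschitz functions of $\xi$. The norms of $\phi$ and $\phi'$ are $\tilde O(\sqrt N+\|\xi\|)$.

Restoring the row is equivalent to shifting the noise in the other rows. Indeed, put
$$
g=\sqrt N\,X(X^\top\operatorname{diag}(c)X)^{-1}x,\qquad s=\psi_\mu/\sqrt N .
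$$
Since $X^\top(c\circ sg)=\psi_\mu x$, the full estimator is $f(\xi+sg)$. The vector $g$ is centered Gaussian, independent of $\xi$, and has covariance at most $CI$. By (6), $|s|\le s_0:=\log^3N/\sqrt N$ w.o.p. Hence $\Delta=f(\xi+sg)-f(\xi)$ has norm $\tilde O(1)$ w.o.p.

The full weighted residual is $(\phi-c\circ X\Delta,\ \psi_\mu)$. Its product with the transpose of the full design is
$$
X^\top\phi+\psi_\mu x-X^\top(c\circ X\Delta).
$$
On expanding (13), the change consists of the following terms and their counterparts with the replicas exchanged.

1. Inner products of two vectors of norm $\tilde O(1)$.
2. The term $\psi_\mu x^\top\Omega X^\top\phi'$. It is $\tilde O(1)$ w.o.p., because $x$ is independent of $X^\top\phi'$ and $\|X^\top\phi'\|\le\lambda\sqrt N$.
3. Terms $a(\xi)^\top\Delta$, where $a(\xi)$ is a fixed matrix of norm $\tilde O(1)$ applied to $\phi'(\xi)$.

For the third kind, the Cauchy–Schwarz inequality would lose a factor $\sqrt N$. We instead use a Gaussian interpolation in the manner of Maurey and Pisier (Pisier, 1986). With $\xi_t=\xi+tg$, on the event $|s|\le s_0$,
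$$
|a(\xi)^\top\Delta|\le\int_{-s_0}^{s_0}\big|a(\xi)^\top\nabla f(\xi_t)\,g\big|\,dt. \tag{14}
$$
The Jacobian exists almost surely for almost every $t$, since $f$ is Lipschitz and $\xi_t$ has a density.

Fix $t$. Replacing $a(\xi)$ by $a(\xi_t)$ changes the integrand by $\tilde O(|t|\|g\|^2)$, which is $\tilde O(\sqrt N)$ in $L^2$. Given $\xi_t$, the vector $g$ is Gaussian with covariance at most $CI$ and mean of norm at most $C|t|\|\xi_t\|$. The vector $\nabla f(\xi_t)^\top a(\xi_t)$ is then fixed and has norm $\tilde O(\sqrt N+\|\xi_t\|)$. The integrand is therefore $\tilde O(\sqrt N)$ in $L^2$, and Minkowski's inequality bounds (14) by $\tilde O(1)$ in $L^2$. Summation over the rows gives the following.

**Lemma 2.** *Both overlaps in (13) have variance $\tilde O(N)$.*

### 4.2 Resampling variance of the cavity field

We return to (11), fix $i\in T$, and condition on the other columns $\Gamma_{-i}$ of $\Gamma$. In this subsection and the next, $X,\Sigma,\hat\beta,\psi$ refer to the system without column $i$. Because $\beta_{0i}=0$, this is again a model of Section 2, and its law does not involve $\theta_i$.

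Let $P=I-\Gamma_{-i}\Gamma_{-i}^\top$, a projection of rank $d=n+1$. The vector $\gamma_i$ is uniform on the unit sphere of its range, independently of the reduced system. Define
$$
K_0(c,c')=\frac{\psi^\top\psi'}N,\qquad K_1(c,c')=\frac{\psi^\top X_UPX_U^\top\psi'}{d}.
$$
For $a=0,1$ and independent $c,c'$, put
$$
Q_a=\mathbb EK_a(c,c),\qquad q_a=\mathbb EK_a(c,c'),\qquad v_a=Q_a-q_a .
$$
These depend on $\Gamma_{-i}$ and $\theta_{-i}$ but not on $\theta_i$. By (6) and the optimality condition, $0\le q_a\le Q_a\le C$. We now separate $v_0$ from $v_1$.

Since $\psi_\mu=0$ when $c_\mu=0$, the Cauchy–Schwarz inequality gives $[\psi_\mu]_c^2\le p[\psi_\mu^2]_c$. Thus $v_0\ge(1-p)Q_0$. Moreover, $\|\psi\|$ is at least the distance from $(\xi_\mu)_{\mu\in J}$ to the column span of $X^J$. Hence $Q_0\ge\sigma^2(pM-N)/N$, and
$$
v_0\ge v_*:=\tfrac12(1-p)(\alpha p-1)\sigma^2>0 .
$$

To bound $v_1$, we show that most coordinates in $U$ receive the correct sign. For $j\in U$, freeze $\beta_j$ at $\beta_{0j}$ and minimize over the other coordinates. The resulting estimator $\beta^{(j)}$ and weighted residual $\psi^{(j)}$ do not depend on column $j$. The vector $\tilde X_j=X\Sigma^{-1}e_j$ is independent of the other columns, so (6) gives $\mathbb E(\tilde X_j^\top\psi^{(j)})^2\le C$.

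The estimator $\beta^{(j)}$ minimizes $\mathcal H-z_j\beta_j$, where $z_j=\lambda\operatorname{sgn}\beta_{0j}-X_j^\top\psi^{(j)}$. With $\Delta=\hat\beta-\beta^{(j)}$, regularity and (4) give
$$
\|X\Delta\|_c+|\hat\beta_j-\beta_{0j}|\le C|z_j| .
$$
Since $\psi^{(j)}=\psi+c\circ X\Delta$,
$$
X_j^\top\psi^{(j)}=\tilde X_j^\top\psi^{(j)}+\big((I-\Sigma^{-1})X^\top\psi\big)_j+(X_j-\tilde X_j)^\top(c\circ X\Delta).
$$
The matrix $I-\Sigma^{-1}$ is supported on $U\cup T$ and has norm at most $2\vartheta\le1$. The squares of the middle terms therefore sum to at most $3n\lambda^2$. The entries of $X_j-\tilde X_j$ are i.i.d. centered Gaussians of variance at most $C\vartheta^2/N$, so $\|X_j-\tilde X_j\|_c\le C\vartheta$ w.o.p. For sufficiently small $\vartheta$, the last term is thus at most $|z_j|/2$ in modulus and can be absorbed. We obtain
$$
\sum_{j\in U}\mathbb E(\hat\beta_j-\beta_{0j})^2\le Cn,
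$$
with $C$ independent of $\beta_0,R,\kappa,\delta$.

By (10), the expected number of $j\in U$ with $\operatorname{sgn}\hat\beta_j\ne\operatorname{sgn}\beta_{0j}$ is at most $Cn/b_*^2$. For all other $j\in U$ we have $X_j^\top\psi=\lambda\operatorname{sgn}\beta_{0j}$. A variance is at most the second moment about any fixed point, so
$$
v_1\le\frac1d\,\mathbb E\|X_U^\top\psi-\lambda\operatorname{sgn}\beta_{0,U}\|^2\le\frac{C\lambda^2}{b_*^2}.
$$
We choose $b_*$ so that the right-hand side is at most $v_*/2$. This choice depends only on $\alpha,\lambda,\sigma$ and the law of the weights.

**Lemma 3.** *The variance $v=(1-\theta_i^2)v_0+\theta_i^2v_1$ lies in $[v_*/2,C]$. Increasing $\theta_i$ by $w$ within $[\vartheta/2,\vartheta]$ decreases $v$ by at least $\vartheta v_*w/2$.*

### 4.3 Gaussian approximation of the selection probabilities

We next show that, on a given dataset, the cavity field is nearly Gaussian under resampling, with variance $v$. The method is the second-moment argument for random projections (Sudakov, 1978; Diaconis and Freedman, 1984). A cancellation of linear terms supplies the required precision.

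Let $\varrho>0$ be independent of everything else, with $d\varrho^2\sim\chi_d^2$. Then $\varrho\gamma_i\sim\mathcal N(0,P/d)$. Put
$$
\tilde h(c)=\theta_i\varrho\,\gamma_i^\top X_U^\top\psi(c)+\sqrt{1-\theta_i^2}\,G_i^\top\psi(c),\qquad B=[\tilde h(c)]_c .
$$
Given the reduced data, $\tilde h$ is a centered Gaussian process with covariance $K=(1-\theta_i^2)K_0+\theta_i^2K_1$. Let $Q$ and $q$ be the same combinations of the $Q_a$ and $q_a$, so that $v=Q-q$. By Lemma 2, there is an absolute constant $A_0\ge2$ such that
$$
\mathbb E(K(c,c)-Q)^2+\mathbb E(K(c,c')-q)^2\le\zeta^2,\qquad \zeta:=\frac{(\log N)^{A_0}}{\sqrt N}. \tag{15}
$$

Fix $t\in[\lambda/2,2\lambda]$, and put $\pi(t)=[\mathbf 1\{\tilde h(c)>t\}]_c$. Let $\Phi$ be the standard normal distribution function. Then $\Phi((B-t)/\sqrt v)$ is the probability that $B+\sqrt v\,z>t$ for an independent standard normal $z$.

Denote by $\Lambda(s,s',u)$ the probability that two jointly Gaussian centered variables, with variances $s,s'$ and covariance $u$, both exceed $t$. Put $\bar K(c)=[K(c,c')]_{c'}$ and $\bar q=[\bar K(c)]_c$. Expanding the square and integrating first over the Gaussian variables gives
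$$
\begin{aligned}
\mathbb E\Big(\pi(t)-\Phi\big(\tfrac{B-t}{\sqrt v}\big)\Big)^2=\mathbb E\Big\{&\Lambda\big(K(c,c),K(c',c'),K(c,c')\big)-\Lambda\big(K(c,c),\bar q+v,\bar K(c)\big)\\
&-\Lambda\big(\bar q+v,K(c',c'),\bar K(c')\big)+\Lambda\big(\bar q+v,\bar q+v,\bar q\big)\Big\}.
\end{aligned}
$$
By (15) and Jensen's inequality, each triple of arguments is within $C\zeta$ of $(Q,Q,q)$ in $L^2$. Since $0\le q\le Q-v_*/2$ and $Q\le C$, the function $\Lambda$ has uniformly bounded first and second derivatives near that point. It is also bounded everywhere. Its first-order Taylor remainder is consequently at most $C$ times the squared distance, for all admissible arguments.

The constant terms cancel, as do the linear terms in the first two arguments. The linear terms in the third argument cancel in expectation, because
$$
\mathbb E\{K(c,c')-\bar K(c)-\bar K(c')+\bar q\}=0 .
$$
The mean square is therefore at most $C\zeta^2$.

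It remains to remove $\varrho$. We have $|\varrho-1|\le\log N/\sqrt N$ w.o.p. Since $\|X_U^\top\psi\|\le\lambda\sqrt{2n}$, we also have $|\gamma_i^\top X_U^\top\psi|\le\log N$ w.o.p. Hence $|\tilde h-h_i|\le\zeta$ w.o.p. By (7), $\Pi_i^+$ lies between $\pi(\lambda+\zeta)$ and $\pi(\lambda-\zeta)$, up to a negligible error in $L^2$. The function $t\mapsto\Phi((B-t)/\sqrt v)$ is uniformly Lipschitz, so the estimate transfers to $\Pi_i^+$. The same argument applies to $\Pi_i^-$.

Finally, $B$ is conditionally $\mathcal N(0,\bar q)$ and $\mathbb E\bar q\le C$, so its conditional variance is at most $2C$ with probability at least $1/2$. All estimates are uniform in $\Gamma_{-i}$, which gives the following.

**Lemma 4.** *For each $i\in T$ and $0<s\le1$,*
$$
\mathbb E_\theta\Big(\Pi_i^\pm-\Phi\Big(\frac{\pm B-\lambda}{\sqrt v}\Big)\Big)^2\le C\zeta^2,\qquad \mathbb P_\theta(|B|\le s)\ge s/C .
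$$

### 4.4 Information carried by the queries

Consider two independent standard Gaussian $M\times n$ matrices $Z,Z'$, also regarded as vectors. A deterministic procedure makes $L$ adaptive queries, each an affine function or a bit of one matrix. Let $\mathcal F$ be generated by the answers. We claim that
$$
\sum_i\mathbb E\big(\mathbb E[Z_i^\top Z_i'\mid\mathcal F]\big)^2\le300L. \tag{16}
$$

Take an $\mathcal F$-measurable vector $u$ and symmetric matrix $W$ with $\|W\|\le1/16$, and put
$$
\Xi=u^\top Z+Z^\top WZ-\operatorname{tr}W-4\|u\|^2-2\|W\|_F^2 .
$$
Fix $Z'$ and a string in $\{0,1\}^L$. Run the procedure with this string supplying the answers to the bit queries, extending the procedure, $u$, and $W$ to inconsistent histories in any admissible way. This run observes $Z$ only through linear measurements. Orthogonalizing them successively gives $Z=z_\parallel+z_\perp$, where $z_\parallel$ is known and $\|z_\parallel\|^2$ is stochastically dominated by $\chi_L^2$. Conditionally on the answers, $z_\perp$ is standard Gaussian on a subspace of codimension at most $L$.

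For a standard Gaussian vector $z$ and symmetric $W$ with $\|W\|\le1/4$, diagonalization gives
$$
\log\mathbb E\exp(a^\top z+z^\top Wz-\operatorname{tr}W)\le\|a\|^2+2\|W\|_F^2 .
$$
Applying this to $z_\perp$, the logarithm of the conditional mean of $e^\Xi$ in this run is at most
$$
u^\top z_\parallel+\frac{\|z_\parallel\|^2+L}{16}+\|u+2Wz_\parallel\|^2-4\|u\|^2\le\frac{\|z_\parallel\|^2}4+\frac L{16}.
$$
The mean of $e^\Xi$ in this run is thus at most $2^{L/2}e^{L/16}$. The actual run coincides with one of the $2^L$ such runs. Summing over them and using Jensen's inequality gives
$$
\mathbb E\,\Xi\le2L. \tag{17}
$$

Let $m=\mathbb E[Z\mid\mathcal F]$, and let $D$ be block diagonal with blocks $\operatorname{Cov}(Z_i\mid\mathcal F)-I$. Define $m',D'$ from $Z'$ in the same way. Taking $u=m/8$ and $W=0$ in (17) gives $\mathbb E\|m\|^2\le32L$. Next take $u=0$ and $W=V/16$, where $V$ is $\mathcal F$-measurable, symmetric, and block diagonal, with $\|V\|\le1$. With the trace inner product, this gives
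$$
\mathbb E\langle D,V\rangle\le64L+\tfrac18\mathbb E\|V\|_F^2 . \tag{18}
$$
Write $D=D_+-D_-$ for the positive and negative parts. Since $D\succeq-I$, we may take $V=-D_-$, obtaining $\mathbb E\|D_-\|_F^2\le74L$. The primed quantities obey the same bounds. From $\langle D_+,D_+'\rangle\ge0$ and (18),
$$
-\mathbb E\langle D,D'\rangle\le\mathbb E\big\{\langle D,D_-'\rangle+\langle D_-,D'\rangle+\langle D_-,D_-'\rangle\big\}\le222L .
$$

Each answer depends only on one matrix and the earlier answers. By induction, $Z$ and $Z'$ remain independent given $\mathcal F$. Consequently,
$$
0=\sum_i\mathbb E\langle Z_iZ_i^\top-I,\ Z_i'Z_i'^\top-I\rangle
=\mathbb E\Big\{\sum_i(m_i^\top m_i')^2+m^\top D'm+m'^\top Dm'+\langle D,D'\rangle\Big\}.
$$
Since $D,D'\succeq-I$, this yields $\sum_i\mathbb E(m_i^\top m_i')^2\le64L+222L$, which proves (16).

To apply (16) to (11), we use common randomness to shift the correlations to zero, as Hadar et al. (2019) did for one correlation. Given $\Gamma$, the pairs $(X_U\gamma_i,X_i)$ are independent of each other, of $X_U(I-\Gamma\Gamma^\top)$, and of the remaining columns. They can be represented as
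$$
\sqrt N X_U\gamma_i=\sqrt{\theta_i}\,O_i+\sqrt{1-\theta_i}\,Z_i,\qquad
\sqrt N X_i=\sqrt{\theta_i}\,O_i+\sqrt{1-\theta_i}\,Z_i',
$$
with independent standard Gaussian vectors $O_i$. Giving $Z_i$ and $Z_i'$ entrywise correlation $t$ replaces $\theta_i$ by $\theta_i+(1-\theta_i)t$. The score at $t=0$ is $Z_i^\top Z_i'$. Hence, for any event $E$ determined by $\Gamma$, the seed, $y$, and the answers,
$$
(1-\theta_i)\,\partial_i\mathbb P_\theta(E)=\mathbb E[\mathbf 1_EZ_i^\top Z_i'] .
$$

Condition on all the independent ingredients other than $Z,Z'$. The block $T$ is then affine in $Z'$, and its complement is affine in $Z$. Since $\beta_0$ vanishes on $T$, revealing $y$ amounts to $M$ further affine queries of $Z$. Thus (16) applies, and the Cauchy–Schwarz inequality gives the following.

**Lemma 5.** *For an algorithm with $L$ queries, let*
$$
\mathcal I_i(\theta)=\sup_E\frac{(\partial_i\mathbb P_\theta(E))^2}{\mathbb P_\theta(E)},
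$$
*where $E$ ranges over events of positive probability determined by $\Gamma$, the seed, $y$, and the answers. Then $\sum_{i\in T}\mathcal I_i(\theta)\le C(L+M)$.*

### 4.5 Eliminating the mean field and deriving the lower bound

Let $\hat\Pi\in[0,1]^N$ be the output of any $k$-pass algorithm, with $k\le N$. By Lemma 4, $\Pi_i$ depends on both $v$ and the unknown mean field $B$, so $\hat\Pi_i$ alone does not estimate $\theta_i$. We therefore also run the algorithm of Theorem 1, obtaining an estimate $\hat S_i$ of $S_i=\Pi_i^+-\Pi_i^-$. The combined algorithm uses $2k$ passes, and $\mathcal I_i$ below refers to it.

The auxiliary estimate has only Monte Carlo accuracy. It will nevertheless suffice on the coordinates where $S_i$ is near zero, because $\Pi_i$ is insensitive to $B$ there.

Define
$$
F_\pm(B,v)=\Phi\Big(\frac{B-\lambda}{\sqrt v}\Big)\pm\Phi\Big(\frac{-B-\lambda}{\sqrt v}\Big).
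$$
The function $F_-(\cdot,v)$ is an odd diffeomorphism of $\mathbb R$ onto $(-1,1)$, and $F_+(\cdot,v)$ is even. Hence $F_+=\Psi(F_-,v)$ for a smooth function $\Psi(u,v)$ that is even in $u$. Also $\Psi(0,v)=2\Phi(-\lambda/\sqrt v)$ has positive derivative in $v$. By compactness, there are constants $s_1,C_1>0$ such that
$$
\partial_v\Psi\ge1/C_1,\qquad |\partial_u\Psi|\le C_1|u| \tag{19}
$$
for $|u|\le3s_1$ and $v$ in the interval of Lemma 3.

Fix $i\in T$ and two parameters $\theta$ and $\theta'=\theta+we_i$ in the cube, with $w>0$. Their variances $v,v'$ are functions of $\Gamma_{-i}$. By Lemma 3 and (19), there is a constant $a>0$ such that
$$
\Psi(u,v)-\Psi(u,v')\ge4aw\qquad(|u|\le3s_1).
$$
Take $0<s\le s_1$, put $\eta=aw/(4C_1s)$, and suppose that $\eta\le s$. Consider the event
$$
E=\Big\{|\hat S_i|\le2s,\quad \hat\Pi_i\ge\tfrac12\big(\Psi(\hat S_i,v)+\Psi(\hat S_i,v')\big)\Big\},
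$$
which is of the kind allowed in Lemma 5.

Under either parameter, call a run *accurate* if $|\hat\Pi_i-F_+|\le aw$ and $|\hat S_i-F_-|\le\eta$. Here $F_\pm$ are evaluated at that parameter's field and variance. By Lemma 4 and Markov's inequality, a run is inaccurate with probability at most
$$
\epsilon_i(\theta)=C\left\{\frac{\mathbb E_\theta(\hat\Pi_i-\Pi_i)^2+\zeta^2}{w^2}+\frac{s^4\,\mathbb E_\theta(\hat S_i-S_i)^4}{w^4}\right\}.
$$

In an accurate run with $|\hat S_i|\le2s$, (19) shows that $\hat\Pi_i$ is within $aw+3C_1s\eta<2aw$ of $\Psi(\hat S_i,\cdot)$ at the true variance. Thus an accurate run under $\theta'$ never lies in $E$. An accurate run under $\theta$ lies in $E$ whenever $|F_-|\le s$. Since $|F_-|\le C|B|$, Lemma 4 gives
$$
\mathbb P_\theta(E)\ge s/C-\epsilon_i(\theta),\qquad \mathbb P_{\theta'}(E)\le\epsilon_i(\theta'). \tag{20}
$$

On the other hand, the definition of $\mathcal I_i$ gives $|\partial_i\sqrt{\mathbb P(E)}|\le\frac12\sqrt{\mathcal I_i}$ for this fixed event. Integrating from $\theta$ to $\theta'$ and squaring,
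$$
\mathbb P_\theta(E)\le2\,\mathbb P_{\theta'}(E)+\frac w2\int_0^w\mathcal I_i(\theta+te_i)\,dt. \tag{21}
$$

Let $\bar{\mathcal E}$ be the average of $N^{-1}\mathbb E_\theta\|\hat\Pi-\Pi\|^2$ over uniform $\theta$ in the cube. Suppose that $w\le\vartheta/4$, so that the region $\theta_i\le\vartheta-w$ fills at least half of the cube. Combine (20) and (21), integrate over this region, and average over $i\in T$. Theorem 1 and Lemma 5 yield
$$
s\le C_2\left\{\frac{\bar{\mathcal E}+\zeta^2}{w^2}+\frac{s^4}{k^2w^4}+kw^2\right\},
$$
where $C_2$ does not depend on $s,w,k,N$.

Choose $w^2=s^{4/3}/k$, so that the last two terms both equal $s^{4/3}$. Fix $s\le s_1$ so small that $2C_2s^{1/3}\le1/2$. Then
$$
\bar{\mathcal E}+\zeta^2\ge\frac{s^{7/3}}{2C_2k}.
$$
The requirements $\eta\le s$ and $w\le\vartheta/4$ hold once $k$ is at least a constant $k_0$. An algorithm with fewer passes is also a $k_0$-pass algorithm, so smaller $k$ only changes the constant.

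For $k\le N/(\log N)^{2A_0+1}$, the term $\zeta^2$ is $o(1/k)$. By (12), covariances outside $\mathcal S_\delta$ contribute only $O(N^{-6})$ to $\bar{\mathcal E}$. Together with Theorem 1, this proves our main result.

**Theorem 6.** *Fix $\alpha,\lambda,\sigma>0$ and a law of the weights satisfying (1). There is $b_*$, depending only on these, with the following property. For all $R,\kappa>0$ and $0<\delta\le1/2$, there is $C$ such that, for all sufficiently large $N$ and every $\beta_0$ satisfying $\|\beta_0\|^2\le RN$ and (10),*
$$
\frac1{Ck}\le\mathcal E_k(\delta)\le\frac Ck\qquad\text{for }\ 1\le k\le\frac N{(\log N)^A}.
$$
*Here $A$ is an absolute constant, and the column blocks are $T$ and its complement. The lower bound holds on average over the ensemble (11) with uniform $\theta$, even if the algorithm is given $\beta_0$ and $\Gamma$.*

## 5. Application to Bolasso and message passing

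For Bolasso with Poisson weights of mean one, condition (1) reads $\alpha>1/(1-e^{-1})\approx1.58$. In the simulated datasets of Obuchi and Kabashima (2019), a fraction $\rho_0$ of the signal entries is Gaussian and the rest are zero. For every $0<\rho_0<1$ and every $b_*$, such a signal satisfies (10) for some $\kappa>0$, as well as the norm bound, with probability tending to one. Theorem 6 therefore applies to this signal model for all $\lambda,\sigma>0$ and all $\alpha$ in that range. Three consequences follow under the assumptions of the theorem.

The first concerns algorithms built from exact products with $X$ and $X^\top$, with arbitrary nonlinear processing, damping, and memory. To reach root mean squared error $\varepsilon$ uniformly over $\mathcal S_\delta$, they need $\Omega(\varepsilon^{-2})$ products, provided that $\varepsilon$ is small and $\varepsilon^2\ge(\log N)^A/N$. Multilevel resampling achieves this order. The bound includes variants of vector message passing that solve their linear systems iteratively and estimate variances by probing. Reaching error $N^{-1/2}$ up to logarithms requires $N/\mathrm{polylog}\,N$ products, which is nearly cubic cost for dense matrices multiplied in the ordinary way.

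The second concerns AMPR and its modifications. If each block reports its products with $X\circ X$ and $(X\circ X)^\top$ to $\nu$ bits per entry, then $t$ iterations use $O(\nu t)$ passes. Whatever update functions are chosen, the worst-case mean squared error is at least $1/(C\nu t)$ within the range of the theorem. No fixed number of iterations at fixed precision is asymptotically exact over $\mathcal S_\delta$.

The third concerns pairwise overlaps as a diagnostic. For $\Sigma\in\mathcal S_\delta$, Bernstein's inequality shows that all empirical overlaps between distinct columns are $O(\sqrt{\log N/N})$ with high probability, as for an i.i.d. design. Vanishing overlaps therefore do not certify a vanishing error for a method with a bounded number of passes. This is compatible with the good accuracy observed at moderate correlations, since the constant in the lower bound may be small and deteriorates as $\delta\to0$.

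## 6. Conclusion

The query cost of computing Lasso selection probabilities was determined, up to a constant factor, for weakly correlated Gaussian designs with overdetermined resamples and signals satisfying (10). Accurate probabilities reveal the multiple correlations of linearly many null variables, whereas one pass supplies only a bounded amount of Fisher information per variable on average. The resulting rate is that of Monte Carlo resampling.

The result counts queries in the model of Section 2.1 and is not a lower bound on unrestricted running time. It concerns an unknown covariance, and says nothing against the efficiency of AMPR when $\Sigma=I$ or of other methods when $\Sigma$ is supplied. Randomized penalties were not analyzed. The regime $\alpha p\le1$ also remains open; the proof uses full column rank throughout, in particular to absorb a deleted row into the noise of the other rows.
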